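# The Value of a Pilot Direction in Batched Single-Index Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a batched single-index bandit, the mean rewards of all arms depend on the covariates through one shared projection, and rewards are revealed in $M$ batches. Arya and Song showed that a pilot direction with error about $T^{-1/3}$ yields the one-dimensional regret rate $T^{\kappa_M}$, with a bound that does not involve the covariate dimension. They left open how regret depends on the pilot error $\rho$. We determine the dimension-free minimax regret, up to logarithmic factors, for every $\rho$, every margin parameter $\alpha\in(0,1]$ and every number of batches $M=O(\log T)$. For $M\ge2$, the one-dimensional rate is attainable exactly when $\rho\lesssim T^{-(1-\kappa_M)/2}$. For less accurate pilots, the optimal batch sizes obey a second-order recursion, and the exponents lose their familiar geometric form. With no pilot and $\alpha=1$, the exponents for two, three and four batches are $5/7$, $11/17$ and $49/79$. The lower bound encodes a combination lock in the index vector. The matching algorithm eliminates arms at several scales using lists of candidate directions.

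## 1 Introduction

Many sequential experiments observe covariates before each decision but collect outcomes only a few times. With Lipschitz rewards, the regret in this setting deteriorates quickly with the dimension $d$ [13]. Arya and Song [3] avoid this by assuming that all arms share a single index $x^\top\beta_0$. For margin parameter $\alpha$, put
$$\gamma=\frac{1+\alpha}{3},\qquad \kappa_M=\frac{1-\gamma}{1-\gamma^M}.$$
They prove a lower bound of order $T^{\kappa_M}$. Their BIDS algorithm attains it up to logarithmic factors, with a constant free of $d$, when the pilot error $\rho$ is at most about $T^{-1/3}$.

A bound for general $\rho$ is posed as an open problem in [3]. It matters most when the dimension is large and the pilot comes from a small earlier study. A learner with such a pilot can try to correct it from bandit data. However, an error in the index makes a good arm look bad on a small set of contexts, so the learner collects few observations where it most needs them. With few batches there are few chances to recover. We compute the resulting cost.

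**Our Contributions.**

- **Lower Bound:** We define an explicit quantity $V_M(T,\rho)$ and show that no dimension-free bound improves on it by more than logarithmic factors. The hard instances satisfy all assumptions of the pilot theorem in [3] with absolute constants, apart from its restriction on $\rho$. They have dimension about $M\rho\sqrt T$.
- **Matching Algorithm:** We attain regret $\widetilde O(V_M)$ in every dimension, for unknown non-monotone links and an unknown covariate law.
- **Sharp Pilot Threshold:** The requirement $\rho\lesssim T^{-1/3}$ can be relaxed to $\rho\lesssim T^{-(1-\kappa_M)/2}$ and no further. The exponent $1/3$ is sharp only for $\alpha=1$ and $M\to\infty$.
- **A New Batch Recursion:** When the index must be learned, the size of a batch is governed by the resolutions of the next *two* batches.

**Related literature.** Binning and elimination under a margin condition originate in [17, 19]. The batched rates in [3, 11, 13, 18] come from recursions that link consecutive batch endpoints. Ma and Cai [16] obtain minimax rates for single-index bandits with monotone responses, a nondegenerate design and $O(\log T)$ epochs, including a term $T(d/T)^{(1+\alpha)/2}$. Dey, Bhore and Ghosh [6] treat non-monotone links without a margin condition. The multi-index bounds of [7] have exponents free of $d$ but allow dimension-dependent constants. Hints about the parameter of a linear bandit are studied in [5]. To our knowledge, no earlier work determines the dependence on pilot accuracy under a margin condition, with or without batches.

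Our lower bound has two precursors. Abe and Long [1] found the dimension-free rate $T^{3/4}$ for linear rewards, which is the limit of our many-batch rate at $\rho=1$ as $\alpha\to0$. Hiding a rare good context among many bad ones is the standard obstruction to fast rates for rich classes [8, 9]. We nest this device, one level per batch, in the manner of the combination locks used in reinforcement learning. The sources of our algorithmic tools are given in Section 3.

## 2 Problem Setup

The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$, $t\le T$, are i.i.d., where $K\ge2$ and $T\ge3$. The covariate $X_t\in\mathbb R^d$ has law $P_X$ with support $\mathcal X$. Rewards lie in $[-1,1]$ and satisfy
$$\mathbb E[Y_t^{(k)}\mid X_t=x]=g(x,k)=f^{(k)}(x^\top\beta_0),\qquad \|\beta_0\|_2=1 .$$
Write $\Delta_k(x)=\max_l g(x,l)-g(x,k)$. Let $\Delta(x)$ be the smallest positive $\Delta_k(x)$, or $0$ if all arms tie.

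An $M$-batch policy fixes a grid $0=t_0\le\dots\le t_M=T$. It chooses the arm $A_t$ from the contexts seen so far, the rewards of completed batches and internal randomness, and it earns $Y_t=Y_t^{(A_t)}$. Its regret is $\mathcal R_T=\mathbb E\sum_t\Delta_{A_t}(X_t)$. We use the assumptions of [3].

**Assumption 1 (Smoothness).** Each $f^{(k)}$ is $L$-Lipschitz, where $L\ge1$.

**Assumption 2 (Margin).** For some $\alpha\in(0,1]$ and all $\delta>0$, $P_X(0<\Delta(X)\le\delta)\le D_0\delta^\alpha$.

**Assumption 3 (Covariates).** $P_X$ is absolutely continuous and $\|X\|_2\le R_X$. For each unit vector $v$ with $\|v-\beta_0\|_2\le R_0$, the law of $X^\top v$ is supported on an interval, on which its density lies in $[\underline c_X,\overline c_X]$.

**Assumption 4 (Pilot).** The learner is given $\rho\in[0,1]$ and a unit vector $\beta$ with $\sin\angle(\beta,\beta_0)\le\rho$.

The value $\rho=1$ means that there is no pilot. Let $\mathcal R^*$ be the minimax regret of $M$-batch policies over these instances in dimension $d$. The learner knows the constants in the assumptions. Tildes hide powers of $\log T$ and never hide dependence on $d$.

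## 3 LISE Algorithm for an Inaccurate Pilot

We now describe List-based Index Selection and Elimination (LISE). Its batch sizes also define the rate in our lower bound.

### 3.1 Background and choice of batch sizes

The following heuristic motivates the definitions. Resolving the links to accuracy $\delta$ takes $\delta^{-3}$ observations, and the pilot is adequate for this if $\delta\ge\rho$. If $\delta<\rho$, the index contributes about $\rho^2/\delta^2$ effective parameters. Then $n$ observations leave errors of size $\delta$ on contexts of mass $\rho^2/(n\delta^4)$.

Those contexts are under-explored in the next batch, so they remain unresolved one batch later. Their mass must therefore be at most the margin mass $(\delta')^\alpha$ at the *following* resolution $\delta'$. This suggests the sample size
$$N(\delta,\delta')=\max\left\{\frac1{\delta^3},\ \frac{\rho^2\,\mathbf 1\{\delta<\rho\}}{\delta^4(\delta')^{\alpha}}\right\}.$$
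A *schedule* is a sequence $1=\delta_1\ge\dots\ge\delta_M=\delta_{M+1}>0$. Its *cost* is
$$\max\Big\{T\delta_M^{1+\alpha},\ \max_{2\le j\le M}\delta_{j-1}^{1+\alpha}N(\delta_j,\delta_{j+1})\Big\}.\tag{3.1}$$
Let $V_M=V_M(T,\rho)$ be the infimum of the cost over all schedules. The constant schedule shows that $V_M\le T$. Also put
$$V_\infty=\max\big\{T^{1-\gamma},\ T(\rho^2/T)^{(1+\alpha)/(4+\alpha)}\big\}.$$

LISE fixes a schedule of cost at most $2V_M$ and sets $n_j=\lceil N(\delta_{j+1},\delta_{j+2})\rceil$. Batch $j<M$ has $2n_j$ rounds, and batch $M$ takes the rest. Play stops at round $T$ if this comes earlier.

### 3.2 List-based estimation and arm elimination

Let $\Lambda=C_0K\sqrt{\log T}$ for a large constant $C_0$, and let $b_j=\Lambda\delta_j$. Scales $\lambda$ range over $\{1,2,4,\dots\}$.

**Sampling.** Batch $j$ uses nonempty active sets $I_{j,\lambda}(x)\subseteq[K]$ that increase with $\lambda$, starting from $I_{1,\lambda}(x)=[K]$. In each round we draw $\lambda$ with probability $\frac34\lambda^{-2}$ and pull a uniform arm from $I_{j,\lambda}(X_t)$. Let $p_j(k\mid x)$ denote the resulting probabilities.

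**Updating.** After batch $j$, set $I_{j+1,\lambda}=[K]$ whenever $\lambda b_{j+1}>1$. Algorithm 3.1 treats the remaining scales in decreasing order. At scale $\lambda$, write
$$b=b_{j+1},\qquad h=\lambda b,\qquad w=\frac{h}{300L},\qquad \sigma=\lambda\delta_{j+1}.$$
For functions $F,G$ of a context and an arm, define
$$r_F(x,k)=h+\max_lF(x,l)-F(x,k),\qquad D(F,G)=\big\{(x,k):|F-G|>(r_F+r_G)/6\big\}.$$
We say that $F$ is *covered* at $x$ if $p_j(k\mid x)\,r_F(x,k)^2\ge b^2/(100K)$ for all $k$. In words, every arm that $F$ regards as competitive was sampled often enough.

**Algorithm 3.1 (update at scale $\lambda$).**

1. *Directions.* If $\sigma\ge\rho$, set $s=0$ and $\mathcal V=\{\beta\}$. Otherwise set $s=\lceil\rho^2/\sigma^2\rceil$, and let $\mathcal V$ consist of $T^s$ independent draws from $\mathcal N(\beta,\sigma^2I_d)$.
2. *Binning.* Cut $\mathbb R$ into bins of length $w$. The *window* of a bin is its union with its two neighbours. For $v\in\mathcal V$, let $F_v(x,k)$ be the average reward of arm $k$ over those rounds in the first half of the batch for which $X_t^\top v$ lies in the window of the bin containing $x^\top v$. Empty averages are $0$.
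3. *List.* Let $\mathcal F$ contain every function obtained from some $F_v$ by overwriting its $K$ values on at most $s$ bins that meet $[-R_X-1,R_X+1]$. The new values come from $w\mathbb Z\cap[-1,1]$.
4. *Selection.* Choose $\widehat F\in\arg\min_{F\in\mathcal F}\max_{G\in\mathcal F}S(F,G)$, where, summing over the second half of the batch,
$$S(F,G)=\sum_t\mathbf 1\{(X_t,A_t)\in D(F,G)\}\big[(F(X_t,A_t)-Y_t)^2-(G(X_t,A_t)-Y_t)^2\big].$$
5. *Elimination.* Set $I_{j+1,\lambda}(x)=\{k\in I_{j+1,2\lambda}(x):r_{\widehat F}(x,k)\le8h\}$ if $\widehat F$ is covered at $x$ and this set is nonempty. Otherwise set $I_{j+1,\lambda}(x)=I_{j+1,2\lambda}(x)$.

Step 1 borrows the Gaussian perturbations of PAC-Bayes margin bounds [14]. Fitting one link per direction and combining the fits on held-out data goes back to [10]. Step 4 is the disagreement-based regression of Amortila, Cao and Krishnamurthy [2], here with a gap-dependent threshold. The sampling rule is related to inverse gap weighting [1, 8] and to sampling from nested arm sets [4]. The overwriting step and the coverage test handle the contexts that earlier errors have starved of data.

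## 4 Regret bounds

Proofs that are not given here appear in the Supplementary Material.

### 4.1 Fundamental limits

**Theorem 4.1 (Lower bound).** There are absolute values of $L,D_0,R_X,R_0,\underline c_X,\overline c_X$ and an absolute constant $c>0$ with the following property. For all $\alpha,K,T,M,\rho$ and every $d\ge2+3M\rho\sqrt T$,
$$\mathcal R^*\ge\max\{c^MV_M,\ cV_\infty\}.$$

In the hard instances, each context carries a string of digits, and the index vector encodes the correct strings. One arm is better than the other only if every digit is correct. Otherwise its gap reveals only the position of the first wrong digit. A policy with small regret cannot afford to examine the next digit on contexts that appear to fail at the present one.

Assumption 3 complicates this construction, because it requires a bounded density along *every* direction near $\beta_0$. We design the covariates so that a direction which tries to accept several values of a digit blurs all of them.

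### 4.2 Regret upper bounds

**Theorem 4.2 (Upper bound).** Under Assumptions 1–4, in every dimension, LISE satisfies
$$\mathcal R_T\le C\,MK^2(\log T)^2\,V_M .$$
The constants $C$ and $C_0$ depend only on $L,D_0,R_X,\underline c_X$.

From Assumption 3, the proof uses only boundedness and the lower bound on the density of $X^\top\beta_0$ over its interval of support.

### 4.3 Effect of pilot accuracy

Define $\rho_M=T^{-(1-\kappa_M)/2}$.

**Proposition 4.3.**

(a) $T^{\kappa_M}\le V_M\le\max\{T^{\kappa_M},T\rho^2\}$.

(b) If $M\ge2$ and $\rho\ge\rho_M$, then $V_M\ge(\rho/\rho_M)^{1/4}\,T^{\kappa_M}$.

(c) $V_M\le T^{\gamma^M}V_\infty$.

(d) Let $a_0=a_1=0$ and $(1+\alpha)a_{i+1}=1+4a_i+\alpha a_{i-1}$ for $i\ge1$. Then
$$V_M(T,1)=T^{(1+3a_M)/(1+(4+\alpha)a_M)} .$$

**Corollary 4.4.** In the setting of Theorem 4.1, let $K,M=O(\log T)$, as in [3]. Then $\mathcal R^*=\widetilde\Theta(V_M)$. For $M\ge2$,
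$$\mathcal R^*=\widetilde O(T^{\kappa_M})\iff\rho=\widetilde O(\rho_M).$$
For $M\ge3\log\log T$,
$$\mathcal R^*=\widetilde\Theta\Big(T^{\frac{2-\alpha}3}+\rho^{\frac{2(1+\alpha)}{4+\alpha}}\,T^{\frac3{4+\alpha}}\Big).$$

*Proof.* If $M<3\log\log T$, then $c^{-M}$ is polylogarithmic. Otherwise $T^{\gamma^M}\le e$, so $V_M\le eV_\infty$ by (c). Now combine the two theorems with (a) and (b). ∎

The table lists the exponents of $T$ for $\alpha=1$.

| | $M=2$ | $M=3$ | $M=4$ | $M\to\infty$ |
|---|---|---|---|---|
| Pilot error required in [3] | $-1/3$ | $-1/3$ | $-1/3$ | $-1/3$ |
| Sharp threshold $\rho_M$ | $-1/5$ | $-5/19$ | $-19/65$ | $-1/3$ |
| Minimax regret, $\rho\le\rho_M$ | $3/5$ | $9/19$ | $27/65$ | $1/3$ |
| Minimax regret, $\rho=1$ | $5/7$ | $11/17$ | $49/79$ | $3/5$ |

**Remark 4.5.** In [3, 13], a sequential rate $T^{1-\gamma'}$ becomes $T^{(1-\gamma')/(1-\gamma'^M)}$ with $M$ batches. Applied to the last row, this rule predicts $5/7$, $25/39$ and $125/203$. The last two values are smaller than the true exponents, so the rule fails for this model.

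**Corollary 4.6 (Estimated pilot).** Suppose Assumptions 1–3 hold and $K,M=O(\log T)$. Suppose also, as in [3], that $n$ pulls of an arm give an index estimate with sine error at most $C_{\rm idx}\,\mathrm{polylog}(n/\delta)/\sqrt n$ with probability $1-\delta$, for $\delta<1/n$. Then $M$ batches suffice for regret $\widetilde O(T^{\max\{\kappa_M,1/2\}})$, with a constant depending on $C_{\rm idx}$.

*Proof.* Add $\lceil\sqrt T\rceil$ pulls of arm 1 at the start of the first batch. With probability $1-1/T$ they give a pilot with $\rho=\widetilde O(T^{-1/4})$. LISE does not use $\beta$ until the end of that batch, so Theorem 4.2 and Proposition 4.3(a) apply. ∎

The corresponding exponent in [3] is $\max\{\kappa_M,2/3\}$.

## 5 Conclusion

We have determined how far the dimension-free guarantee of [3] extends, and the exact rate that replaces it when the pilot is too inaccurate. The lower bound lets $d$ grow with $T$, so it does not exclude faster rates with dimension-dependent constants. The algorithm searches a list of exponential size, and whether the same rates can be attained in polynomial time is open. We have also not treated adaptive grids or an unknown pilot error.

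---

# Supplementary Material

## SM1 Proof of Theorem 4.1

All constants in this section are absolute. The pilot is a basis vector $e_0$ and rewards take values $\pm1$. Arm 1 has mean $0$, arm 2 has mean in $[-\frac12,\frac12]$, and any further arms have mean $-1$. For $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$, the $\chi^2$ bound gives
$$\mathrm{KL}\le\tfrac43(\mu-\mu')^2.\tag{SM-1}$$

For $0<\varepsilon\le\frac12$, the *background law* is that of
$$X^{\rm bg}=4\{U'e_0+\varepsilon(1-|U'|)\zeta'\},$$
where $U'$ is uniform on $[-1,1]$ and $\zeta'$ is independent and uniform on the unit ball of $e_0^\perp$. This law is absolutely continuous. Let $z\perp e_0$ with $\|z\|_2\le1$. Given $\zeta'$, the projection $(e_0+z)^\top X^{\rm bg}$ is a piecewise linear function of $U'$ onto $[-4,4]$ with slopes in $[2,6]$. Its density therefore lies in $[\frac1{12},\frac14]$ on $[-4,4]$.

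If $\beta_0$ is within angle $1/15$ of $e_0$, then every unit $v$ with $\|v-\beta_0\|_2\le\frac12$ is proportional to such a vector $e_0+z$. So it suffices to check Assumption 3, with $R_0=\frac12$, on these vectors.

The proof uses two lemmas. The first is the known-index argument of [3, 13, 19], adapted to our covariate law.

**Lemma SM1.** Let $n\ge1$. If the first $\tau$ actions of a policy use no reward after round $n$, then its worst-case regret is at least $c_1\tau n^{-\gamma}$.

**Lemma SM2 (Combination lock).** Let $m\ge1$, $\rho\ge\eta_1\ge\dots\ge\eta_m=\eta_{m+1}>0$ and $V=T\eta_m^{1+\alpha}$. Let $\tau_0\le\dots\le\tau_m=T$ and $d\ge1+3m\rho^2/\eta_m^2$. Suppose that
$$\tau_0\,\eta_1^4\eta_2^\alpha\le\rho^2,\qquad V\eta_{i+1}^4\eta_{i+2}^\alpha\le\rho^2\eta_i^{1+\alpha}\quad(1\le i<m).\tag{SM-2}$$
If, for each $i\in[m]$, the first $\tau_i$ actions of a policy use no reward after round $\tau_{i-1}$, then its worst-case regret is at least $c_2^mV$.

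*Proof of Theorem 4.1.* Put $\eta=(\rho^2/T)^{1/(4+\alpha)}$. We apply Lemma SM2 only with $m\le M$ and $\eta_m\ge\eta\ge(\rho^2/T)^{1/4}$, so its condition on $d$ holds.

Lemma SM1 with $n=\tau=T$ gives $c_1T^{1-\gamma}$. If $\eta>T^{-1/3}$, then $\rho^2=T\eta^{4+\alpha}\ge\eta^2$, and Lemma SM2 with $m=1$, $\eta_1=\eta$ and $\tau_0=T$ gives $c_2T\eta^{1+\alpha}$. Hence $\mathcal R^*\ge cV_\infty$.

It remains to show that $\mathcal R^*\ge c^MV$ for every $V\in[V_\infty,V_M)$. Define, going backwards,
$$\delta_{M+1}=\delta_M=(V/T)^{1/(1+\alpha)}<1,\qquad \delta_{j-1}^{1+\alpha}=V/N(\delta_j,\delta_{j+1}).$$
If $\delta_j,\delta_{j+1}\ge\delta_M$, then
$$\delta_j^{1+\alpha}N(\delta_j,\delta_{j+1})\le\max\{\delta_M^{\alpha-2},\rho^2\delta_M^{-3}\}\le V,$$
because $V\ge V_\infty$. By induction, $\delta_1\ge\dots\ge\delta_M$. Moreover $\delta_1<1$, since otherwise $(\min\{1,\delta_j\})_j$ would be a schedule of cost at most $V<V_M$.

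Put $\bar n_j=V\delta_j^{-1-\alpha}$. Then $\bar n_1\ge V$, $\bar n_M=T$ and $\bar n_{j-1}=N(\delta_j,\delta_{j+1})$. The indices $j\ge2$ with $\delta_j<\rho$ and $\delta_j\delta_{j+1}^\alpha<\rho^2$ form a possibly empty final segment $\{J+1,\dots,M\}$, where $J\ge1$. Thus
$$\bar n_{j-1}=\delta_j^{-3}\quad(2\le j\le J),\qquad \bar n_{j-1}=\rho^2\delta_j^{-4}\delta_{j+1}^{-\alpha}\quad(j>J).$$

Consider a policy with worst-case regret below $c_1V$. Lemma SM1 with $n=1$ gives $t_1<V\le\bar n_1$. Applied inductively with $n=\bar n_{j-1}$, it gives $t_j<V\bar n_{j-1}^{\gamma}=\bar n_j$ for $2\le j\le J$. Since $t_M=\bar n_M$, we must have $J<M$. Lemma SM2 now applies with $m=M-J$, $\eta_i=\delta_{J+i}$ and $\tau_i=t_{J+i}$, and gives regret at least $c_2^mV$. ∎

### SM1.1 Proof of Lemma SM1

Use the background law and $\beta_0=e_0$, so that the index is uniform on $[-4,4]$. Let $h=n^{-1/3}$, and take $\lceil h^{\alpha-1}\rceil$ disjoint open intervals $I\subset[0,2]$ of length $h$. Set $f^{(2)}(u)=\sum_I\pm\operatorname{dist}(u,\mathbb R\setminus I)$. The set $\{0<|f^{(2)}|\le\delta\}$ has length at most $2h^{\alpha-1}\min\{h,2\delta\}\le4\delta^\alpha$, so the assumptions hold.

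By (SM-1), flipping one sign changes the law of the first $n$ rounds by KL divergence at most $n\cdot\frac h8\cdot\frac43h^2=\frac16$. By Pinsker's inequality [12], the law of the decision rule used in any round $t\le\tau$ changes by at most $\frac12$ in total variation. At each context in the flipped interval, the two probabilities of a wrong choice therefore sum to at least $\frac12$. Averaging over signs gives regret at least $h^{\alpha-1}\cdot\frac14\cdot\frac18\cdot\frac{h^2}4=n^{-\gamma}/128$ per round. ∎

### SM1.2 Proof of Lemma SM2

**Parameters.** For $i\in[m]$, let $s_i$ and $h_i$ be the largest powers of two not exceeding $\rho^2/\eta_i^2$ and $32^{-i}\eta_i$, respectively. Then $s_i\ge1$, $s_i$ divides $s_{i+1}$, and $h_{i+1}\le h_i/32$. Put
$$k_i=1+\lceil(\eta_i/\eta_{i+1})^\alpha\rceil,\qquad q_1=512^{-m}\eta_1^\alpha,\qquad q_{i+1}=q_i/k_i .$$
Then $k_m=2$, $s_ik_i\le3\rho^2/\eta_m^2$, and
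$$1536^{-m}\eta_i^\alpha\le q_i\le512^{-m}\eta_i^\alpha\qquad(i\le m+1).\tag{SM-3}$$
By the condition on $d$, we can choose orthonormal vectors $e_{i,\ell,y}\perp e_0$ for $i\in[m]$, $\ell\in[s_i]$ and $y\in[k_i]$.

**A thin set.** Write $h_i=2^{-p_i}$. Let $Z\subset[0,1)$ consist of the numbers whose binary digits vanish at the following positions:

- every $n\le p_m$ with $\lceil\alpha n\rceil>\lceil\alpha(n-1)\rceil$;
- the positions $p_i-2,\dots,p_i+1$, for every $i$.

Among the first $n$ positions, at most $\alpha n+1+4m$ are constrained. For $n\le p_m$, at least $\alpha n$ are constrained. Let $\nu$ be the uniform law on $Z$, and let $A=2^{4m+3}$. Counting dyadic intervals gives three properties.

- (Z1) $Z$ is a union of at most $h_m^{\alpha-1}$ intervals. For $h_m\le r\le1$, its $r$-neighbourhood has length at most $Cr^\alpha$.
- (Z2) $\nu(I)\le A|I|^{1-\alpha}$ for every interval $I$, and $\nu$ has density at most $Ah_m^{-\alpha}$.
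- (Z3) $Z\subset8h_i\mathbb Z+[0,h_i/2]$ for every $i$.

**Covariates.** Draw the following independently: $U\sim\nu$; $W$ uniform on $(0,1]$; *digits* $y_i$ uniform on $[k_i]$; multipliers $\xi_{i,y}$ uniform on $[1,2]$; and $\zeta$ uniform on the unit ball of $\mathbb R^d$. Define *labels* $\ell_i=\lceil s_iW\rceil$. The label at one level determines the labels at all earlier levels, and we call it a descendant of each of them. For $\varepsilon\le h_m/16$, put
$$X^{\rm lock}=Ue_0+\varepsilon\zeta+\sum_{i=1}^m\Big\{\xi_{i,y_i}\big(h_ie_0-2^{-i}e_{i,\ell_i,y_i}\big)+\frac{2^{-i}}{\sqrt{k_i}}\sum_{y\ne y_i}\xi_{i,y}\,e_{i,\ell_i,y}\Big\}.$$
Let $P_X$ give weight $q_1$ to this law and weight $1-q_1$ to the background law. It is absolutely continuous and $\|X\|_2\le4$.

**Density condition.** Fix $z\perp e_0$ with $\|z\|_2\le1$. Apart from $\varepsilon\zeta$, the component of $X^{\rm lock}$ along $e_0$ has length at most $1+2/31$, and its orthogonal component has length at most $\sqrt{8/3}$. So $(e_0+z)^\top X^{\rm lock}\in[-4,4]$. The background supplies the lower bound in Assumption 3, and only the upper bound remains.

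Condition on $W$ and write $\theta_{i,y}=2^{-i}z^\top e_{i,\ell_i,y}$. Level $i$ contributes to the projection the term
$$S_i=\xi_{i,y_i}(h_i-\theta_{i,y_i})+k_i^{-1/2}\sum_{y\ne y_i}\xi_{i,y}\theta_{i,y}.$$
Rank the values $y\in[k_i]$ by decreasing $\theta_{i,y}$. Suppose $y_i$ has rank $r\ge2$. Either $\theta_{i,y_i}\le h_i/2$, or at least $r-1$ of the other $\theta_{i,y}$ exceed $h_i/2$. In both cases, given the digits, $S_i$ has variance
$$\varsigma^2\ge\frac{h_i^2(r-1)}{48k_i}.$$
As a sum of independent uniform variables, $S_i$ has a log-concave density $\varphi$. Its superlevel sets are intervals, and $\varphi\le1/\varsigma$ by [15, Lemma 5.5]. By (Z2) and Hölder's inequality, the density of $U+S_i$ is at most
$$A\int_0^{1/\varsigma}|\{\varphi>t\}|^{1-\alpha}\,dt\le A\varsigma^{-\alpha}\le7Ah_i^{-\alpha}\sqrt{k_i/(r-1)} .$$
Adding the remaining independent terms cannot increase this bound.

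Now split according to the first level whose digit is not of rank one. If there is no such level, use the density of $U$. Since $k^{-1}\sum_{r=2}^k\sqrt{k/(r-1)}\le2$, the lock component contributes to the density of $(e_0+z)^\top X$ at most
$$14A\sum_{i=1}^mq_ih_i^{-\alpha}+Aq_{m+1}h_m^{-\alpha}\le C.$$
Here we used (SM-3) and $h_i\ge32^{-i}\eta_i/2$. This verifies Assumption 3.

**Index and link.** A *code* is an array $\omega$ with entries $\omega_{i,\ell}\in[k_i]$. Put
$$z_\omega=\sum_{i,\ell}2^ih_i\,e_{i,\ell,\omega_{i,\ell}},\qquad \beta_0=\frac{e_0+z_\omega}{\|e_0+z_\omega\|_2}.$$
Then $\|z_\omega\|_2^2=\sum_is_i4^ih_i^2\le\rho^2/255$. So Assumption 4 holds, and $\beta_0$ is within angle $1/15$ of $e_0$.

Let $\phi$ equal $h_m$ on $[0,h_m/8]$, $-h_i$ on $[h_i/4,5h_i]$ for each $i$, and $-\frac12$ on $[\frac12,\infty)$, with linear interpolation in between. It is $16$-Lipschitz. Define
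$$g(x,2)=\phi\big(\operatorname{dist}((e_0+z_\omega)^\top x,Z)\big),$$
which satisfies Assumption 1 with $L=17$.

To check the margin, consider the set of $u$ with $|\phi(\operatorname{dist}(u,Z))|\le\delta$. If $\delta<h_m$, it meets only the ramp of slope $16$, so by (Z1) its length is at most $\delta h_m^{\alpha-1}\le\delta^\alpha$. If $h_m\le\delta\le\frac15$, it lies within $5\delta$ of $Z$ and has length at most $C\delta^\alpha$. The density bound now gives Assumption 2.

Call digit $i$ of a lock context *correct* if $y_i=\omega_{i,\ell_i}$. For $z=z_\omega$, a correct digit gives $S_i=0$ and a wrong digit gives $S_i\in[h_i,4h_i]$. If $i$ is the first wrong digit, then $\sum_{i'}S_{i'}\in[h_i,4.2h_i]$. The term $\varepsilon\zeta$ moves the index by at most $h_m/8$. By (Z3), on lock contexts,
$$g(x,2)=\begin{cases}-h_i&\text{if the first wrong digit is }i,\\ +h_m&\text{if all digits are correct.}\end{cases}\tag{SM-4}$$

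**An idealized model.** On background rounds, replace $z_\omega$ by $0$ in the mean of arm 2. This changes each mean by $O(\varepsilon)$ and hence, by coupling, changes the regret by $O(T^2\varepsilon)$. Our bound will not depend on $\varepsilon$, which may be arbitrarily small, so it suffices to treat this model. We also reveal the mixture component, labels and digits as part of the context. Let $\bar R$ be the largest regret over all codes. We may assume that $\bar R\le32^{-m-1}V$.

**Alternative codes.** Draw $\omega$ uniformly and $W^*$ independently and uniformly on $(0,1]$. Put $\ell_i^*=\lceil s_iW^*\rceil$ and $y_i^*=\omega_{i,\ell_i^*}$, and draw $y_i'$ uniformly from $[k_i]\setminus\{y_i^*\}$. Obtain $\omega^i$ from $\omega$ in two steps:

- replace the entry $\omega_{i,\ell_i^*}$ by $y_i'$;
- redraw independently all deeper entries whose labels descend from $\ell_i^*$.

Given $W^*$, the pair $(\omega,\omega^i)$ is exchangeable. Let $P$ and $P_i$ be the joint laws of these latent variables and the interaction when rewards follow $\omega$ and $\omega^i$, respectively. Define the set of lock contexts
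$$G_i=\{\ell_i=\ell_i^*,\ \ y_{i'}=y_{i'}^*\text{ for }i'<i,\ \ y_i\in\{y_i^*,y_i'\}\}.$$
By (SM-4), the means under $\omega$ and $\omega^i$ differ only for arm 2 on $G_i$, and there by at most $2h_i$.

Let $\Gamma_i$ count the pulls of arm 2 in $G_i$ up to round $\tau_{i-1}$. Let $\mathcal H_i$ be generated by the latent variables, all contexts, the policy's randomness and the rewards up to round $\tau_{i-1}$. Let $\mathrm{tv}_i$ be the total variation distance between $P$ and $P_i$ on $\mathcal H_i$. We claim that
$$\mathrm{tv}_i\le P(\Gamma_i>\eta_i^{-2})+2\cdot32^{-i}.\tag{SM-5}$$
To see this, let $\widetilde P$ use the means of $\omega^i$ for the first $\lfloor\eta_i^{-2}\rfloor$ pulls of arm 2 in $G_i$, and the means of $\omega$ otherwise. By (SM-1), $\mathrm{KL}(P,\widetilde P)\le6h_i^2/\eta_i^2$, so these laws are within $2\cdot32^{-i}$ in total variation. Also $\widetilde P$ and $P_i$ agree on events of $\mathcal H_i$ contained in $\{\Gamma_i\le\eta_i^{-2}\}$. This proves (SM-5).

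**Induction over levels.** Since $P_X(G_1)=2q_2/s_1$, Markov's inequality with (SM-2) and (SM-3) gives
$$P(\Gamma_1>\eta_1^{-2})\le2\tau_0q_2\eta_1^2/s_1\le1/128 .$$

Let $i<m$. Under $P_i$, the interaction depends on the latent variables only through $\omega^i$. Given $\omega^i$, the variable $W^*$ is uniform. Given both, $y_i^*$ is uniform among the $k_i-1$ wrong values, and $\{y_{i+1}^*,y_{i+1}'\}$ is an independent uniform pair because of the redrawing.

A fixed context can therefore lie in $G_{i+1}$ only if its first wrong digit under $\omega^i$ is $i$. In that case it does so with conditional probability $2/\{s_{i+1}(k_i-1)k_{i+1}\}$. Each pull of arm 2 at such a context costs $h_i$. Using $k_ik_{i+1}\ge(\eta_i/\eta_{i+2})^\alpha$ and (SM-2), we obtain
$$\eta_{i+1}^2\,\mathbb E_i\Gamma_{i+1}\le\frac{4\eta_{i+1}^2\bar R}{s_{i+1}k_ik_{i+1}h_i}\le16\cdot32^i\,\frac{\bar R\,\eta_{i+1}^4\eta_{i+2}^\alpha}{\rho^2\eta_i^{1+\alpha}}\le16\cdot32^i\,\frac{\bar R}V .$$
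The batch constraint makes $\Gamma_{i+1}$ measurable with respect to $\mathcal H_i$. Hence
$$P(\Gamma_{i+1}>\eta_{i+1}^{-2})\le\mathrm{tv}_i+16\cdot32^i\,\bar R/V.$$
Iterating with (SM-5) yields $\mathrm{tv}_m\le\frac1{128}+\frac1{62}+\frac2{31}<\frac12$.

**The last digit.** Let $G^*$ be the set of lock contexts with label $\ell_m^*$ and digits $y_1^*,\dots,y_m^*$. Let $\psi_t$ be the $P_X$-fraction of $G^*$ on which the decision rule of round $t$ chooses arm 2. This rule is independent of $X_t$, and $\psi_t$ is $\mathcal H_m$-measurable. So
$$\mathbb E[1-\psi_t]+\mathbb E_m[\psi_t]\ge\tfrac12 .$$

Under $P$, given $\omega$ and the interaction, $G^*$ is uniform among $s_m$ disjoint sets of equal mass and total mass $q_{m+1}$. On these sets arm 2 is best by $h_m$. Under $P_m$ the same holds given $\omega^m$, since $k_m=2$, but arm 2 is now worse by $h_m$. Adding the two regrets gives $2\bar R\ge Tq_{m+1}h_m/2$. By (SM-3) and the choice of $h_m$, this implies $\bar R\ge c_2^mV$. ∎

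## SM2 Proof of Theorem 4.2

We may assume that $T$ exceeds an absolute constant and that $K,M\le T$, as otherwise the bound is trivial. After changing the sign of $\beta_0$ and reflecting the links if needed, $\|\beta-\beta_0\|_2\le\sqrt2\rho$. Constants $c,C$ depend only on $L,D_0,R_X,\underline c_X$, and $C_0$ is chosen last. If batch $j$ is completed, then $n_j\le T$ and so $\delta_{j+1}\ge T^{-1/3}$. In particular, there are at most $T^2$ updates.

Put $\mu_j=\min\{\delta_{j+1}^\alpha,\rho^2/\delta_j\}$ and $B_{0,\lambda}=\emptyset$. The next lemma says that an estimation error affects only two consecutive batches.

**Lemma SM3.** With probability at least $1-C/T$, at the start of every batch $j$ there are sets $B_{j,\lambda}\subseteq\mathcal X$, decreasing in $\lambda$ and determined by the instance and the past, such that:

(i) $P_X(B_{j,\lambda})\le\mu_j\lambda^{-2}$, and $B_{j,\lambda}=\emptyset$ if $\lambda\delta_j\ge\rho$;

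(ii) for $x\notin B_{j,\lambda}$, the set $I_{j,\lambda}(x)$ contains every arm with $\Delta_k(x)\le\lambda b_j$;

(iii) for $x\notin B_{j,\lambda}\cup B_{j-1,\lambda}$, every arm in $I_{j,\lambda}(x)$ has $\Delta_k(x)\le32\lambda b_j$.

*Proof of Theorem 4.2.* Condition on a past for which the lemma holds up to batch $j$. By (i),
$$P_X(B_{j,\lambda}\cup B_{j-1,\lambda})\le2\delta_j^\alpha\lambda^{-2}.$$
Consider a round in which scale $\lambda$ is drawn. By the margin condition, gaps of size at most $32\lambda b_j$ contribute at most $D_0(32\lambda b_j)^{1+\alpha}$. For each $\lambda'\ge\lambda$, the pulled arm lies in $I_{j,\lambda'}(X_t)$, so its gap exceeds $32\lambda'b_j$ with probability at most $2\delta_j^\alpha\lambda'^{-2}$. Larger gaps thus contribute at most $\sum_{\lambda'}128\,b_j\delta_j^\alpha/\lambda'\le256\,b_j^{1+\alpha}$.

Averaging over $\lambda$, the regret per round is at most
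$$\sum_\lambda\lambda^{-2}\min\{2,C(\lambda b_j)^{1+\alpha}\}\le C\Lambda^2\delta_j^{1+\alpha}\log T .$$
By (3.1), the length of batch $j$ times $\delta_j^{1+\alpha}$ is at most $8V_M$. Sum over batches. The failure event adds $O(1)$. ∎

### SM2.1 Proof of Lemma SM3

For $j=1$, take $B_{1,\lambda}=\emptyset$. Property (iii) holds because $b_1>1$. Now assume the claim for batch $j$ and condition on the past. Fix $\lambda$ with $h\le1$, and use the notation of Section 3.2. The events below fail with total probability at most $CT^{-3}$, so a union bound over the updates will complete the proof.

**Sampling probabilities.** Let $x\notin B_{j,\lambda}$. For an arm $k$, take the least $\lambda'\ge\lambda$ with $\Delta_k(x)\le\lambda'b$. Then $\lambda'b\le2r_g(x,k)$, and $k\in I_{j,\lambda'}(x)$ by (ii), since $b\le b_j$. Hence
$$p_j(k\mid x)\,r_g(x,k)^2\ge\frac{b^2}{6K}\qquad(x\notin B_{j,\lambda}).\tag{SM-6}$$

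**A good direction.** We claim that, for some $v^\circ\in\mathcal V$, the set
$$\mathcal X^\circ=\{x\in\mathcal X:|x^\top(v^\circ-\beta_0)|\le w/4\}$$
has mass at least $1-T^{-4}$. Note that $w/\sigma=\Lambda/(300L)$. If $s=0$, then $v^\circ=\beta$ gives $\mathcal X^\circ=\mathcal X$ for large $C_0$.

Otherwise $s\ge2$. Let $\xi\sim\mathcal N(0,\sigma^2I_d)$ and $H=\{z:P_X(|X^\top z|>w/4)\le T^{-4}\}$. A Gaussian tail bound and Markov's inequality give $\mathbb P(\xi\in H)\ge\frac12$ for large $C_0$. Put $\theta=\beta_0-\beta$. As $H$ is symmetric,
$$\mathbb P(\xi-\theta\in H)=e^{-\|\theta\|_2^2/(2\sigma^2)}\,\mathbb E\big[\mathbf 1_H(\xi)\cosh(\theta^\top\xi/\sigma^2)\big]\ge\tfrac12e^{-s}.$$
So one of the $T^s$ draws succeeds, except with probability $\exp(-T^se^{-s}/2)\le T^{-3}$. Except with a further probability $T^{-3}$, all contexts of the batch lie in $\mathcal X^\circ$.

**A good list element.** We identify bins and windows with their preimages in $\mathcal X^\circ$ under $x\mapsto x^\top v^\circ$. If $x$ lies in a bin and $x'$ in its window, then $|(x-x')^\top\beta_0|\le3w$. Hence $|g(x,k)-g(x',k)|\le h/100$, and $r_g(x,k)$ and $r_g(x',k)$ are within a factor of two.

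Fix a point $x_0$ in each nonempty bin. The window contains every $x\in\mathcal X^\circ$ with $|(x-x_0)^\top\beta_0|\le w/2$. Its mass is therefore at least $\min\{1,\underline c_Xw/2\}-T^{-4}\ge2cw$. Call the bin *starved* if its window meets $B_{j,\lambda}$ in mass greater than $cw$.

If $s=0$, then $\lambda\delta_j\ge\rho$, and by (i) no bin is starved. Otherwise, since each point lies in three windows, the number of starved bins is at most
$$\frac{3P_X(B_{j,\lambda})}{cw}\le\frac{C\rho^2}{\Lambda\lambda^3\delta_j\delta_{j+1}}\le\frac{\rho^2}{\sigma^2}\le s .$$

Consider a bin that is not starved and an arm $k$, and let $r_0=r_g(x_0,k)\le3$. By (SM-6) and $n_jb^3\ge\Lambda^3$, the expected number of first-half pulls of $k$ in the window is at least
$$\frac{n_j\,cw\,b^2}{24Kr_0^2}\ge\frac{c'C_0^3\log T}{r_0^2}.$$
Apply the multiplicative Chernoff bound to this count, and then Hoeffding's inequality given the contexts and arms. For large $C_0$, the average noise is at most $r_0/200$ in absolute value, except with probability $T^{-5}$. There are at most $CT^2$ pairs of a nonempty bin and an arm. So on all bins that are not starved,
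$$|F_{v^\circ}-g|\le h/100+r_0/200\le r_g/50 .$$

On each starved bin, overwrite $F_{v^\circ}$ by grid values within $w$ of $g(x_0,\cdot)$. The result $F^\circ$ belongs to $\mathcal F$ and satisfies $|F^\circ-g|\le r_g/50$ on $\mathcal X^\circ$. By Lemma SM4 below,
$$\tfrac12r_g\le r_{F^\circ}\le2r_g\quad\text{and}\quad|F^\circ-g|\le r_{F^\circ}/25\qquad\text{on }\mathcal X^\circ.\tag{SM-7}$$

**Selection.** If $s=0$, then $\widehat F=F^\circ$. Otherwise $\log|\mathcal F|\le CKs\log T$, and we argue as in [2]. Condition on $\mathcal V$ and the first half of the batch. For $F\in\mathcal F$, put
$$u_F=(F-F^\circ)\,\mathbf 1_{D(F,F^\circ)}\mathbf 1_{\mathcal X^\circ},\qquad Q(F)=\mathbb E\,u_F(X_t,A_t)^2 .$$
When all contexts lie in $\mathcal X^\circ$, the summands of $S(F,F^\circ)$ equal $u_F^2+2u_F(F^\circ-Y_t)$. These variables are i.i.d. and bounded in absolute value by $4|u_F|\le8$. Where $u_F\ne0$, (SM-7) gives $|F^\circ-g|\le|u_F|/4$, so their mean is at least $Q(F)/2$. Bernstein's inequality and a union bound give
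$$S(F,F^\circ)\ge n_jQ(F)/4-CKs\log T\qquad\text{for all }F\in\mathcal F.$$
Since $S$ is antisymmetric, $S(\widehat F,F^\circ)\le\max_GS(F^\circ,G)\le CKs\log T$. Hence $Q(\widehat F)\le CKs(\log T)/n_j$.

**The new exceptional sets.** Call $x$ *eligible* if $\widehat F$ is covered at $x$ or $x\notin B_{j,\lambda}$. Let $E_\lambda$ consist of $\mathcal X\setminus\mathcal X^\circ$ together with the eligible $x\in\mathcal X^\circ$ for which $(x,k)\in D(\widehat F,F^\circ)$ for some $k$.

For such a pair, $|u_{\widehat F}|\ge\max\{r_{\widehat F},r_g/2\}/6$. Coverage or (SM-6) then gives $p_j(k\mid x)\,u_{\widehat F}(x,k)^2\ge b^2/(3600K)$. If $s>0$, it follows that
$$P_X(E_\lambda)\le T^{-4}+\frac{3600K\,Q(\widehat F)}{b^2}\le\Big(T^{-3}+\frac C{C_0^2}\Big)\frac{\rho^2}{\lambda^2n_j\delta_{j+1}^4}\le\frac{\mu_{j+1}}{2\lambda^2}.$$
The second step uses $s\le2\rho^2/\sigma^2$, $\rho>\sigma$ and $n_j\le T$. The third uses the definition of $n_j$. If $s=0$, then $E_\lambda$ is empty.

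Set $E_\lambda=\emptyset$ at scales with $h>1$, and define $B_{j+1,\lambda}=\bigcup_{\lambda'\ge\lambda}E_{\lambda'}$. This proves (i).

At an eligible $x\notin E_\lambda$, Lemma SM4 and (SM-7) give
$$\tfrac14r_g(x,k)\le r_{\widehat F}(x,k)\le4r_g(x,k)\qquad\text{for all }k.\tag{SM-8}$$
Arms are removed only where $\widehat F$ is covered. Outside $E_\lambda$, an arm with $\Delta_k(x)\le h$ has $r_{\widehat F}\le8h$ at such points and is not removed. Applying this at every scale $\lambda'\ge\lambda$ proves (ii).

Finally, let $x\notin B_{j+1,\lambda}\cup B_{j,\lambda}$. Then (SM-6) and (SM-8) show that $\widehat F$ is covered at $x$. The set formed in step 5 contains an optimal arm, so the elimination takes place. Each remaining arm has $\Delta_k(x)\le4r_{\widehat F}(x,k)\le32h$. This proves (iii), which is trivial when $h>1$. ∎

## SM3 Proof of Proposition 4.3

Put $V_0=T^{\kappa_M}$, $w_1=1$ and $w_j^3=w_{j-1}^{1+\alpha}/V_0$. Then $(w_j)$ is decreasing, $Tw_M^{1+\alpha}=V_0$ and $\rho_M^2=w_M^{1+\alpha}$.

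**Part (a).** Take $\delta_j=w_j^\theta$, with $\theta\in[0,1]$ chosen so that $\delta_M^{1+\alpha}=\max\{\rho_M^2,\rho^2\}$. Then $N(\delta_j,\delta_{j+1})=\delta_j^{-3}$, and the inner terms of (3.1) equal $V_0^\theta\le V_0$. This gives the upper bound.

Conversely, let a schedule have cost $\xi V_0$, and put $x_j=\delta_j/w_j$. Then
$$x_1=1,\qquad x_j\ge\xi^{-1/3}x_{j-1}^\gamma,\qquad x_M^{1+\alpha}\le\xi .$$
These inequalities are incompatible with $\xi<1$.

**Part (b).** Since $\xi\ge1$ and $\gamma\le\frac23$, the same inequalities give $x_j\ge1/\xi$ for all $j$ and $x_M\le\xi$. If $\delta_M\ge\rho$, then $\xi\ge\rho/w_M\ge\rho/\rho_M$. Otherwise the term $j=M$ of (3.1) gives
$$\xi\ge(\rho/\rho_M)^2\,x_{M-1}^{1+\alpha}\,x_M^{-4-\alpha}\ge(\rho/\rho_M)^2\,\xi^{-7}.$$
In both cases $\xi\ge(\rho/\rho_M)^{1/4}$.

**Part (c).** Write $V_\infty=T\epsilon^{1+\alpha}$ and take $\delta_j=\epsilon^{1-\gamma^{j-1}}$ for $j\le M$. Then $\delta_{j-1}^{1+\alpha}\delta_j^{-3}=\epsilon^{\alpha-2}$ and $\delta_j\ge\epsilon$. So each inner term of (3.1) is at most $\max\{\epsilon^{\alpha-2},\rho^2\epsilon^{-3}\}\le V_\infty$. As $\epsilon\ge T^{-1/3}$, we also have $T\delta_M^{1+\alpha}\le T^{\gamma^M}V_\infty$.

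**Part (d).** Let $y=T^{1/(1+(4+\alpha)a_M)}$ and $\delta_j=y^{a_{M+1-j}-a_M}$ for $j\le M+1$. This is a schedule with $\delta_j<1$ for $2\le j\le M$, so $N(\delta_j,\delta_{j+1})=\delta_j^{-4}\delta_{j+1}^{-\alpha}$. By the recursion, every term of (3.1) equals $y^{1+3a_M}$.

A schedule $(\delta_j')$ of smaller cost would have $\delta_M'<\delta_M$. Since $N$ is nonincreasing in both arguments, backward induction would then give $\delta_1'<\delta_1=1$, which is impossible. ∎

## SM4 Supporting Lemma

**Lemma SM4.** Fix $x$. If $|F-G|\le(r_F+r_G)/6$ at $(x,k)$ for every $k$, then $\frac12r_G\le r_F\le2r_G$ at $(x,k)$ for every $k$.

*Proof.* Suppress $x$. Let $l$ maximize $F$, and put $u=\max G-G(l)\ge0$. Then
$$\max F-\max G=F(l)-G(l)-u\le\frac{2h+u}6-u\le\frac h3 .$$
For every $k$ we have $h/3\le(r_F(k)+r_G(k))/6$. Therefore
$$r_F(k)-r_G(k)=(\max F-\max G)+(G(k)-F(k))\le\frac{r_F(k)+r_G(k)}3,$$
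that is, $r_F(k)\le2r_G(k)$. The other inequality follows by symmetry. ∎
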